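# Local minima of the CDMA multiuser MAP demodulator: limits of code design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatchett and Inoue calculated that the CDMA maximum-*a-posteriori* (MAP) demodulator with random spreading has exponentially many local minima. We ask how far a designed code can reduce their number, averaged over the Gaussian channel noise, for equal-power users. First we consider arbitrary deterministic codes whose correlation matrix has bounded norm and whose largest cross-correlation tends to zero. At every fixed positive noise level, the average is subexponential if and only if the total squared cross-correlation per user tends to zero. By the Welch bound it is therefore exponential at every load above one. Next we allow all codes, at heavy load and with the signal-to-noise ratio per user between the order of the inverse load and order one. We determine the smallest possible exponent through first order in the inverse load and show that random binary spreading attains it. Finally, we construct overloaded binary codes with no spurious local minimum when the noise is absent.

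**Keywords:** CDMA, metastable states, deterministic spreading codes, Welch bound, log-concavity

## 1. Introduction

MAP demodulation in a code-division multiple-access (CDMA) system is the search for the ground state of an Ising Hamiltonian. A receiver that flips one bit at a time stops at the first local minimum it meets. Hatchett and Inoue [1] counted these minima for random binary spreading, using the method of Tanaka and Edwards [2] and a replica calculation, and found an exponentially large number. They left open the stability of the minima against cluster flips. In CDMA, unlike in a spin glass, the couplings are chosen by the designer. It is thus natural to ask whether a better code would remove the exponential.

Earlier counts do not answer this, because they average over the couplings. This is true of the calculations for random orthogonal models [3, 4] and of the rigorous results of Addario-Berry et al. [5]. It is also true of the recent work of McKenna and Wu [6], who prove that the annealed exponent of Gaussian spin glasses is positive in every finite field, also for states with a small stability margin. For the deterministic sine model, exponential growth has been observed numerically [3, 7]. In detection theory, Hassibi et al. [8] related local minima to slow mixing of Monte Carlo detectors. Closest to our question, Sun [9] compared, for a fixed code, the region of received signals where a word is locally optimal with the region where it is globally optimal. He noted that the two coincide for all words only if the code is orthogonal.

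We prove that the probabilities of these two regions differ by an exponential factor. This holds for every word and every code that has small cross-correlations and a correlation matrix of bounded norm, and is not nearly orthogonal. The minima obtained also resist large cluster flips. At heavy load we prove a lower bound for all equal-power codes and match it with the ensemble of [1]. At positive noise our results concern the average number of minima, which is the annealed quantity of [1]. We make no claim about the number for a typical noise sample.

Section 2 sets up the model. Section 3 gives the lower bound for a fixed code and its converse. Section 4 treats heavy load, Section 5 the noiseless channel, and Section 6 is a summary. The longer derivations are in the appendices.

## 2. A CDMA system with a fixed spreading code

A *code* is an $N\times K$ matrix $A$ with unit columns $a_1,\dots,a_K$. We put $\alpha=N/K$, so the load is $1/\alpha$. The received signal and the Hamiltonian are
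$$y=As^0+\sigma z,\qquad H(s)=\tfrac12|y-As|^2,$$
where $s^0,s\in\{\pm1\}^K$ and $z$ is standard Gaussian. The model of [1] has independent entries $\pm N^{-1/2}$ and $\sigma^2=1/(\alpha\beta_s)$, where $\beta_s$ is the inverse noise variance used there.

Flipping bit $k$ raises $H$ by $2\lambda_k$, where
$$\lambda_k=1+s_k\langle a_k,y-As\rangle .$$
Let $g_\theta$ be the number of words $s$ with $\lambda_k\ge\theta$ for all $k$. Thus $g_0$ counts the local minima. We write $\langle g_\theta\rangle$ for the average over $z$ and a uniform $s^0$, with the code held fixed.

Let $R=A^{\mathsf T}A$ and $J_{jk}=\delta_{jk}-s_js_kR_{jk}$. Flipping all bits in a set $S$ lowers $H$ by $2\Gamma(S)$, where
$$\Gamma(S)=\sum_{j,k\in S}J_{jk}-\sum_{k\in S}\lambda_k. \tag{1}$$
We describe a code by the operator norm $\|R\|$ and by
$$\mu=\max_{j\ne k}|R_{jk}|,\qquad \Delta=\frac1K\sum_{j\ne k}R_{jk}^2 .$$
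The Welch bound [10] states that $\Delta\ge1/\alpha-1$.

We use four facts about the standard Gaussian measure $\gamma$ and its density $\varphi$.

* **(G1)** Under any centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák [11]).
* **(G2)** The measure $\gamma$ is log-concave. If a Borel set $B$ contains $(E+F)/2$, then $\gamma(B)\ge e^{\operatorname{dist}(E,F)^2/8}\sqrt{\gamma(E)\gamma(F)}$. Both statements follow from the Prékopa–Leindler inequality [12].
* **(G3)** The measure $\gamma$ conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb [12]).
* **(G4)** We have $\varphi(x+u)+\varphi(x-u)\ge2e^{-|x|^2/2}\varphi(u)$, since $\cosh\ge1$.

## 3. The average number of local minima for a fixed code

**Theorem 1.** *Given $\sigma>0$, $L\ge1$ and $\varepsilon>0$, there is $c>0$ with the following property. If $\|R\|\le L$, $\Delta\ge\varepsilon$ and $\mu\le c$, then for all words $s^0$ and $s$,*
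$$\Pr_z(s\text{ minimizes }H)\le e^{-cK}\Pr_z(\lambda_k\ge c\text{ for all }k). \tag{2}$$
*Consequently $\langle g_0\rangle\ge\langle g_c\rangle\ge e^{cK}$.*

The last statement follows by summing (2) over $s$, since some word minimizes $H$.

To prove (2), fix $s^0$ and $s$. Only the projection of $z$ on the span of the code matters. We may therefore regard $b_k=s_ka_k$ as vectors in $\mathbb R^K$ and write
$$\lambda_k(x)=1+\sigma\langle b_k,x-x_0\rangle,\qquad x_0=A(s-s^0)/\sigma,$$
where $x$ has law $\gamma$ on $\mathbb R^K$. Note that $|x_0|^2\le4LK/\sigma^2$ and $\|J\|\le L$. For $t\in\mathbb R^K$ put
$$\mathcal C(t)=\{x:\lambda_k(x)\ge t_k\text{ for all }k\}.$$
The word $s$ is a local minimum on $\mathcal C=\mathcal C(0)$. It is a global minimum on the subset $\mathcal V$ where $\Gamma(S)\le0$ for all $S$. Let $\nu$ be $\gamma$ conditioned on $\mathcal C$.

We first assign to each constraint a pressure $\rho_k$.

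**Lemma 1.** *There are $C_0=C_0(\sigma,L)$ and $\rho\in[0,\infty)^K$ such that*
$$\gamma(\mathcal C(t))\le\gamma(\mathcal C)\,e^{-\langle\rho,t\rangle}\qquad\text{for all }t\in\mathbb R^K. \tag{3}$$
*Moreover $\gamma(\mathcal C)\ge e^{-C_0K}$, $\sum_k\rho_k\le2C_0K$, and $\gamma(\mathcal C(\theta\mathbf 1))\ge e^{-2C_0\theta K}\gamma(\mathcal C)$ for $0\le\theta\le\frac12$.*

*Proof.* The function $G(t)=\log\gamma(\mathcal C(t))$ is nonincreasing in each coordinate, and concave by (G2). The set $\mathcal C(\frac12\mathbf 1)$ contains $x_0+\{x:|\langle b_k,x\rangle|\le1/(2\sigma)\ \forall k\}$. So (G1) and (G4) give $G(\frac12\mathbf 1)\ge-C_0K$. In particular $G(0)\ge-C_0K$, and $G$ is finite near $0$. Let $-\rho$ be a supergradient of $G$ at $0$. This gives (3), and monotonicity gives $\rho\ge0$. Since $G(0)\le0$, taking $t=\frac12\mathbf 1$ in (3) bounds $\sum_k\rho_k$. The last claim is concavity on the segment from $0$ to $\frac12\mathbf 1$. ∎

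By (3), a large set of users with appreciable pressure almost certainly contains a nearly unstable bit. These users might a priori be mutually orthogonal, with all correlations involving users that never approach instability. The next lemma excludes this.

**Lemma 2.** *There are $\rho_0,\eta\in(0,1]$, depending only on $\sigma,L,\varepsilon$, such that if $\|R\|\le L$, $\Delta\ge\varepsilon$ and $\mu\le\eta$, then the set $W=\{k:\rho_k\ge\rho_0\}$ satisfies*
$$\sum_{j,k\in W}J_{jk}^2\ge\eta K. \tag{4}$$

**Lemma 3.** *There is $c_1=c_1(L,\rho_0,\eta)>0$ such that $\|R\|\le L$, $\mu\le c_1$ and (4) imply $\nu(\mathcal V)\le e^{-c_1K}$.*

The proofs are in Appendices A and B. Lemma 3 rests on the familiar idea that a ground state cannot contain too many interacting soft spins [13]. Its union bound over greedily built sets is in the spirit of Kleitman and Winston [14].

*Proof of Theorem 1.* Take $c=\min\{\eta,\frac12,c_1/(1+2C_0)\}$. The three lemmas give
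$$\gamma(\mathcal V)\le e^{-c_1K}\gamma(\mathcal C)\le e^{-(c_1-2C_0c)K}\gamma(\mathcal C(c\mathbf 1))\le e^{-cK}\gamma(\mathcal C(c\mathbf 1)).\qquad∎$$

The margin $c$ bears on the cluster flips raised in [1]. By (1), a word counted by $g_c$ has $\Gamma(S)\le|S|\,((|S|-1)\mu-c)$. Hence *flipping any nonempty set of at most $c/\mu$ bits raises its energy.* For example, take the Walsh basis of length $N=4^m$ together with its chipwise product with a bent sequence. This explicit binary code has $\|R\|=2$, $\Delta=1$ and $\mu=N^{-1/2}$. On average it has exponentially many words that resist all flips of up to $c\sqrt N$ bits.

Neither the condition on $\mu$ nor that on $\|R\|$ can be dropped from (2). If all $R_{jk}\ge0$, then by (1) the word $s=\mathbf 1$ is a global minimum whenever it is a local one. This happens for disjoint pairs of users with correlation $\frac12$, where $\|R\|=\frac32$. It also happens when all cross-correlations equal $K^{-1/2}$.

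The condition on $\Delta$ is necessary even for the total count.

**Theorem 2.** *If $\sigma>0$ and $\|R\|\le L$, then $\langle g_0\rangle\le\exp(C\Delta^{1/5}K)$ with $C=C(\sigma,L)$.*

*Proof.* Put $\delta=\Delta^{1/5}$. The cases $\delta=0$ and $\delta>\frac12$ are trivial. Fix $s^0$ and let $f=A^{\mathsf T}y$, so that $\lambda_k=s_k\,(f+(I-R)s)_k$.

For a standard Gaussian vector $x$,
$$\mathbb E\max_s\langle x,(I-R)s\rangle=\mathbb E|(I-R)x|_1\le K\sqrt\Delta .$$
By Sudakov's minoration [15], the points $(I-R)s$ are therefore covered by at most $\exp(C\Delta K/\delta^4)=e^{C\delta K}$ balls of radius $\delta^2\sqrt K$.

Let $w$ be the center of such a ball, and let $n_w=\#\{k:|f_k+w_k|\le\delta\}$. Consider a local minimum $s$ with $(I-R)s$ in this ball. It agrees with $\operatorname{sgn}(f+w)$ except at those $n_w$ coordinates and at most $\delta^2K$ others. So the ball accounts for at most $2^{n_w}e^{C\delta K}$ minima.

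The Gaussian vector $f$ has variances $\sigma^2$ and covariance at most $L\sigma^2I$. For such a vector and nonnegative functions $F_k$, the Gaussian Hölder inequality [16] gives $\mathbb E\prod_kF_k(f_k)\le\prod_k(\mathbb EF_k(f_k)^L)^{1/L}$. Hence $\mathbb E2^{n_w}\le(1+2^L\delta/\sigma)^{K/L}$. Summing over the balls completes the proof. ∎

**Corollary.** *Fix $\sigma>0$ and a sequence of codes with $\|R\|$ bounded and $\mu\to0$. Then $K^{-1}\log\langle g_0\rangle\to0$ if and only if $\Delta\to0$. If $\limsup N/K<1$, then $\liminf K^{-1}\log\langle g_0\rangle>0$.*

For $K\le N$ an orthogonal code has $g_0=1$ almost surely. Within this class of codes, load one is thus the exact limit up to which design can remove the exponential.

## 4. The smallest exponent at heavy load

We now drop all conditions on $\mu$ and $\|R\|$. Let $\mathbb E_A$ denote the average over codes with independent entries $\pm N^{-1/2}$, and put
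$$\Phi_*=\log2-\frac\alpha2\log\left[\frac2e\left(\frac2\alpha+\sigma^2\right)\log\frac1\alpha\right].$$

**Theorem 3.** *Given $\Lambda\ge1$ and $\varepsilon>0$, there is $\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$ and $1/\Lambda\le\sigma^2\le\Lambda/\alpha$. As $K\to\infty$ with $N/K\to\alpha$,*
$$\Phi_*-\varepsilon\alpha\le\liminf\,\inf_A\frac{\log\langle g_0\rangle}K\le\limsup\frac{\log\mathbb E_A\langle g_0\rangle}K\le\Phi_*+\varepsilon\alpha ,$$
*where the infimum is over all codes.*

The proof is in Appendix C. The third expression is the annealed exponent studied in [1]. So, as $\alpha\to0$, no equal-power code improves on that exponent by more than $o(\alpha)$.

The range of $\sigma$ includes a fixed signal-to-noise ratio per user. It also includes the fixed $\beta_s$ of [1], for which
$$\Phi_*=\log2-\frac\alpha2\log\left[\frac{2(2+\beta_s^{-1})}{e\,\alpha}\log\frac1\alpha\right].$$
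For small $\alpha$ this exceeds the Sherrington–Kirkpatrick value $0.199$, and it decreases as the noise grows. Both features agree with the numerical solution in [1].

## 5. The noiseless channel

One might suspect that overloading alone forces spurious minima. It does not. We add random sequences to an orthogonal set, an arrangement known from [17].

**Theorem 4.** *There is $\varepsilon_0>0$ such that, for every large power of two $N$, some code with entries $\pm N^{-1/2}$ and $K=N+\lfloor\varepsilon_0N\rfloor$ has the following properties. It satisfies $\|R\|\le3$ and $\mu\le3\sqrt{(\log N)/N}$. At $\sigma=0$, for every $s^0$, the only local minimum is $s^0$.*

*Proof.* Let $s\ne s^0$ and $d=(s^0-s)/2$. At $\sigma=0$, the sum of $\lambda_k$ over the support of $d$ is $|d|^2-2|Ad|^2$, a quadratic form that also appears in [9]. So it suffices to arrange that $|Ad|^2>|d|^2/2$ for all nonzero $d\in\{0,\pm1\}^K$.

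Take $A=[A_1,A_2]$, where $A_1$ is a normalized Hadamard matrix and $A_2$ has independent entries $\pm N^{-1/2}$. For small $\varepsilon_0$, with probability tending to one, the singular values of $A_2$ lie in $[0.9,1.1]$ by [18]. This bounds $\|R\|$. The bound on $\mu$ holds with probability tending to one by Hoeffding's inequality.

Write $d=(d_1,d_2)$. If $|d_1|>10|d_2|$, then $|Ad|\ge0.89|d_1|$, which suffices. Otherwise $|d|^2\le101\varepsilon_0N$, and there are only $\exp[O(\varepsilon_0\log(1/\varepsilon_0))N]$ such vectors. For each of them Hoeffding's inequality gives
$$\Pr\big(|\langle A_1d_1,A_2d_2\rangle|>|d|^2/10\big)\le2e^{-N/50}.$$
For small $\varepsilon_0$, with probability tending to one none of these events occurs. Then $|Ad|^2\ge(0.81-0.2)|d|^2$ for all these vectors. ∎

For each fixed $\sigma>0$, Theorem 1 applies to these codes once $N$ is large. Their exponentially large average is therefore created by the noise, and the constant $c$ must tend to zero with $\sigma$.

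## 6. Summary

The exponential average found in [1] does not depend on the randomness of the code. For codes with bounded $\|R\|$ and vanishing $\mu$, it occurs at every positive noise level unless the code is asymptotically orthogonal. It persists if the receiver may flip up to $c/\mu$ bits at once. At heavy load, in the noise range of Theorem 3, random binary spreading has the smallest exponent among all equal-power codes up to $o(\alpha)$.

We have not determined the best constant in Theorem 1, nor treated codes with large cross-correlations at moderate load. It also remains open whether the count in Theorem 1 is exponential for typical noise.

## Appendix A: Proof of Lemma 2

Suppose the users with appreciable pressure were nearly orthogonal. Then two samples from $\nu$ could exchange coordinates while almost respecting the constraints of those users. The exchange would violate many other constraints, and we show that this is incompatible with their small pressure.

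Let $T\ge2$ be a constant to be fixed at the end, and put $\rho_0=T^{-2}$. If no $\eta$ works for this $\rho_0$, there is a sequence of instances with $\mu\to0$ and $\sum_{j,k\in W}J_{jk}^2=o(K)$. Along it $K\ge\varepsilon/\mu^2\to\infty$, and we take $K$ large throughout. The positive constants $C,C_1,v,p$ below depend only on $\sigma,L,\varepsilon$, and **not on $T$**. The value of $C$ may change from line to line.

**An adapted basis.** Each row of $J$ has squared norm at most $L^2$. Hence $|W^c|\ge(\varepsilon/(2L^2)-o(1))K$. Put $\varepsilon_1=\varepsilon/(3L^2)$.

Let $\omega_i$ be the eigenvalues of the Gram matrix of $(b_k)_{k\in W}$. The polar decomposition gives orthonormal vectors $(e_k)_{k\in W}$ with
$$\sum_{k\in W}|b_k-e_k|^2=\sum_i(\sqrt{\omega_i}-1)^2\le\sum_i(\omega_i-1)^2=o(K). \tag{A.1}$$
Complete them to an orthonormal basis of $\mathbb R^K$, and put $\beta_{jk}=\langle b_j,e_k\rangle$. A uniformly random completion has $|\beta_{jk}|=O(\sqrt{(\log K)/K})$ for all $j$ and all $k\notin W$, with high probability. Fix such a completion.

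For $j\notin W$ and $k\in W$ we have $|\beta_{jk}|\le\mu+|\langle b_j,b_k-e_k\rangle|$. Also $\sum_j\sum_{k\in W}\langle b_j,b_k-e_k\rangle^2=o(K)$, by (A.1) and $\|R\|\le L$. So there is $W'\subset W^c$ with
$$|W'|\ge\varepsilon_1K,\qquad\max_{j\in W'}\max_k|\beta_{jk}|=o(1). \tag{A.2}$$

**The exchange.** Let $x,x'$ be independent with law $\nu$, and put $m=(x+x')/2$ and $d=(x-x')/2$. Let $\xi_k$ be independent uniform signs, and define the linear map $D$ by $De_k=\xi_ke_k$. Put
$$X=m+Dd,\qquad X'=m-Dd .$$
For fixed $\xi$, the map $(x,x')\mapsto(X,X')$ is orthogonal, so it preserves $\gamma\otimes\gamma$.

**Many constraints are violated.** By Jensen's inequality and Lemma 1,
$$\mathbb E_\nu|x|^2\le4\log\mathbb E_\nu e^{|x|^2/4}\le4C_0K+2K\log2 .$$
Hence $\mathbb E|\lambda(m)|^2\le C_1K$ for some $C_1$.

Let $d_k=\langle d,e_k\rangle$, $Z=\{k:|d_k|<v\}$ and $\theta=\varepsilon_1/(8L)$. Under $\gamma\otimes\gamma$ the $d_k$ are independent with densities at most one. Since $\nu\le e^{C_0K}\gamma$, we can choose $v$ so small that
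$$\Pr(|Z|\ge\theta K)\le e^{2C_0K}2^K(2v)^{\theta K}\le\tfrac14 .$$
Thus, with probability at least $\frac12$, both $|Z|<\theta K$ and $|\lambda(m)|^2\le4C_1K$. Condition on such a pair $(x,x')$.

We have $\sum_j\sum_{k\in Z}\beta_{jk}^2\le L|Z|\le\varepsilon_1K/8$. By Markov's inequality, at least $\varepsilon_1K/2$ users $j\in W'$ satisfy both
$$\sum_{k\notin Z}\beta_{jk}^2\ge\tfrac12\qquad\text{and}\qquad\lambda_j(m)\le4\sqrt{C_1/\varepsilon_1}.$$
Put $u=(1+4\sqrt{C_1/\varepsilon_1})/\sigma$ and note that $\lambda_j(X)=\lambda_j(m)+\sigma\sum_k\xi_k\beta_{jk}d_k$. By the contraction principle [15, Theorem 4.4], shrinking the coefficients of a Rademacher sum at most doubles its two-sided tails. So for each of these users,
$$\Pr_\xi(\lambda_j(X)\le-1)\ge\tfrac12\Pr_\xi\Big(\Big|\sum_k\xi_k\beta_{jk}d_k\Big|>u\Big)\ge\tfrac14\Pr_\xi\Big(\Big|\sum_{k\notin Z}\xi_k\beta_{jk}\Big|>\frac uv\Big).$$
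By (A.2) and the Berry–Esseen theorem, the right side is at least a positive constant.

Removing the conditioning, the expected number of $j$ with $\lambda_j(X)\le-1$ is at least $2pK$ for some $p>0$. So with probability at least $p$ this number is at least $pK$. The map $\lambda$ is $\sigma\sqrt L$-Lipschitz, so on that event
$$\operatorname{dist}(X,\mathcal C)^2\ge\frac{pK}{\sigma^2L}. \tag{A.3}$$

**The violations carry little pressure.** Let $w_k=\lambda_k(X)_--\lambda_k(X')_-$, where $a_-=\max(-a,0)$. Since $\lambda(X)+\lambda(X')=2\lambda(m)\ge0$, we have
$$\lambda(X)\ge-w,\qquad\lambda(X')\ge w .$$
Because $m\in\mathcal C$, we have $|w_k|\le\sigma|\langle b_k,Dd\rangle|$ for all $k$. The points $m\pm\xi_kd$ also lie in $\mathcal C$, and $(D-\xi_k)e_k=0$. So for $k\in W$,
$$|w_k|\le\sigma|\langle b_k,(D-\xi_k)d\rangle|=\sigma|\langle b_k-e_k,(D-\xi_k)d\rangle| .$$
The vector $d$ is centered, and by (G3) its covariance is at most $I/2$. Therefore $\mathbb E|w|^2\le\sigma^2K/2$, and $\mathbb E\sum_{k\in W}w_k^2=o(K)$ by (A.1). It follows that, with probability at least $p/2$, (A.3) holds together with
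$$|w|^2\le CK,\qquad\sum_{k\in W}w_k^2\le K/T^4 .$$

On this event we define a *pattern* $(t,t')$. Put $\tau_k=1/T$ for $k\in W$ and $\tau_k=T$ for $k\notin W$. If $|w_k|\le\tau_k$, let $t_k=t_k'=-\tau_k$. Otherwise call $k$ exceptional, and let
$$t_k=\lfloor-Tw_k\rfloor/T,\qquad t_k'=-t_k-1/T .$$
Then $X\in\mathcal C(t)$ and $X'\in\mathcal C(t')$. Since $\rho_k<T^{-2}$ outside $W$, Lemma 1 gives
$$\langle\rho,t+t'\rangle\ge-\frac2T\sum_k\rho_k-\frac{2K}T\ge-\frac{CK}T. \tag{A.4}$$
There are at most $CK/T^2$ exceptional users. By the Cauchy–Schwarz inequality, the absolute values of their integers $Tt_k$ sum to at most $CK$. Counting the exceptional sets and these integers, the number of patterns is at most $\exp(CKT^{-2}\log T)\le e^{CK/T}$.

**Conclusion.** By averaging, we can fix $\xi$ and a pattern such that the above event occurs with that pattern with $\nu\otimes\nu$-probability at least $(p/2)e^{-CK/T}$. Let $\Omega\subset\mathcal C(t)\times\mathcal C(t')$ be the resulting set of pairs $(X,X')$. Then
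$$(\gamma\otimes\gamma)(\Omega)\ge\tfrac p2\,e^{-CK/T}\gamma(\mathcal C)^2 .$$
Every midpoint of a point of $\Omega$ and a point of $\mathcal C\times\mathcal C$ lies in $\mathcal C(t/2)\times\mathcal C(t'/2)$. Bound the measure of this product from above by (3) and (A.4), and from below by (G2) and (A.3):
$$e^{CK/T}\gamma(\mathcal C)^2\ge\gamma(\mathcal C(t/2))\,\gamma(\mathcal C(t'/2))\ge\sqrt{p/2}\,\exp\Big(\frac{pK}{8\sigma^2L}-\frac{CK}T\Big)\gamma(\mathcal C)^2 .$$
For $T>16C\sigma^2L/p$ this fails as $K\to\infty$. The contradiction proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We build a set $S$ with $\Gamma(S)>0$, one nearly unstable bit at a time. In this appendix $J$ and all vectors are restricted to $W$. Put
$$\delta=\frac\eta{4L^2},\qquad M=1+\frac{1200}\delta,\qquad\kappa=\frac{\delta^2}{72L^2M}.$$
Choose $a\in(0,1)$ so small that
$$M\sqrt a\le\frac\delta3,\qquad2L^2a+Ma^2\le\kappa,\qquad Ma^2\log\frac e{Ma^2}\le\frac{\rho_0\kappa\delta a}{12}. \tag{B.1}$$
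Let $c_1=\min\{a\sqrt\eta,\ \rho_0\kappa\delta a/12\}$. Then $\mu\le a$. Also (4) gives $\eta K\le\mu^2K^2$, so $a^2K\ge1$. Put $n=\lfloor Ma^2K\rfloor$ and $\psi(u)=\sqrt{u^2+a^2}-a$.

**Candidates for the next bit.** Let $W_0=\{k\in W:|(J\mathbf 1)_k|\le a^{-1/2}\}$. Consider $S\subset W_0$ with $|S|<n$, and put $h=J\mathbf 1_S$. Call $k$ *admissible* if $k\in W_0\setminus S$ and $|(J\psi'(h))_k|\le a^{-1/2}$, where $\psi'$ acts coordinatewise. Since $\|J\|\le L$ and $|\psi'|\le1$, at most $(2L^2a+Ma^2)K\le\kappa K$ members of $W$ are not admissible. We define a set $U(S)$ in two cases.

*Flat case: $|h|_1\le\delta aK$.* The set $Z=\{l:|h_l|\le a\}$ omits at most $\delta K$ members of $W$. Hence
$$\sum_{k,l\in Z}J_{kl}^2\ge\eta K-2\delta L^2K=\eta K/2 .$$
Each row contributes at most $L^2$, so at least $\delta K$ users $k\in Z$ have $\sum_{l\in Z}J_{kl}^2\ge\eta/4$. Let $U(S)$ consist of the admissible ones.

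*Rough case: $|h|_1>\delta aK$.* Because $S\subset W_0$, we have $|\sum_lh_l|\le na^{-1/2}\le\delta aK/3$. So the positive entries of $h$ sum to at least $\delta aK/3$, and the entries $h_l\ge\delta a/6$ sum to at least $\delta aK/6$. Since $|h|^2\le L^2Ma^2K$, the Cauchy–Schwarz inequality shows that at least $2\kappa K$ users have $h_k\ge\delta a/6$. Let $U(S)$ consist of the admissible ones.

In both cases $|U(S)|\ge\kappa K$, and $U(S)$ does not depend on $x$. By (3),
$$\nu\big(\lambda_k\ge\delta a/6\text{ for all }k\in U(S)\big)\le e^{-\rho_0\kappa\delta aK/6}.$$
By (B.1) there are at most $e^{\rho_0\kappa\delta aK/12}$ sets $S$. So, outside an event of $\nu$-probability at most $e^{-c_1K}$, every $U(S)$ contains a user with $\lambda_k<\delta a/6$. It remains to show that such an $x$ is not in $\mathcal V$.

**The improving set.** Start from $S=\varnothing$. For $n$ steps, add to $S$ a user $k\in U(S)$ with $\lambda_k<\delta a/6$. By (1), each step changes $\Gamma$ by $2h_k-\lambda_k$. This is at least $\delta a/6$ in a rough step and at least $-3a$ in a flat step.

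To bound the number $n_f$ of flat steps, consider $\Psi=\sum_l\psi(h_l)$, which satisfies $0\le\Psi\le|h|_1$. By convexity of $\psi$ and admissibility, every step changes $\Psi$ by at least $-a^{-1/2}$. We have $\psi''\ge1/(12a)$ on $[-2a,2a]$ and $|J_{kl}|\le a$. So a flat step changes $\Psi$ by at least
$$-a^{-1/2}+\frac1{24a}\sum_{l\in Z}J_{kl}^2\ge-a^{-1/2}+\frac\eta{96a}.$$
Just before the last flat step, if there is one, $\Psi\le\delta aK$. Hence
$$(n_f-1)\frac\eta{96a}\le\delta aK+na^{-1/2}\le2\delta aK,$$
and so $n_f\le1+48a^2K\le49a^2K$. The final set satisfies
$$\Gamma(S)\ge\frac{n\delta a}6-4an_f\ge\Big(\frac{(M-1)\delta}6-196\Big)a^3K=4a^3K>0 .$$
Thus $x\notin\mathcal V$. ∎

## Appendix C: Proof of Theorem 3

Write $\ell=K/N$. We fix $\varepsilon<\frac14$, take $\ell$ large in terms of $\varepsilon$ and $\Lambda$, and then take $N$ large. It suffices to prove the bounds with error $O(\varepsilon)\alpha$. The middle inequality of the theorem is trivial.

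Let $s,s^0$ be independent and uniform, and put $Y=A(s^0-s)+\sigma z$. Then
$$\langle g_0\rangle=2^K\Pr\big(s_k\langle a_k,Y\rangle\ge-1\text{ for all }k\big). \tag{C.1}$$
Our use of (G1) to bound the volume of an intersection of slabs, with random vectors as the extremal case, follows Gluskin [19].

**Lower bound for every code.** The probability in (C.1) is at least $\Pr(Y\in Q)$, where $Q=\{r:|A^{\mathsf T}r|_\infty\le1\}$. Let $p_Y$ be the density of $Y$. Since $A(s^0-s)$ is symmetric, (G4) gives $p_Y(r)\ge p_Y(0)e^{-|r|^2/(2\sigma^2)}$. By Fourier inversion,
$$p_Y(0)=(2\pi)^{-N}\int e^{-\sigma^2|\xi|^2/2}\prod_k\cos^2\langle a_k,\xi\rangle\,d\xi .$$
Choose $\delta=\delta(\varepsilon)>0$ such that $\cos^2u\ge e^{-(1+\varepsilon)u^2}$ for $|u|\le\delta$, and put
$$B=2(1+\varepsilon)AA^{\mathsf T}+(\sigma^2+2\varepsilon\ell)I .$$
The integrand is nonnegative, and it is at least $e^{-\langle\xi,B\xi\rangle/2}$ where $|A^{\mathsf T}\xi|_\infty\le\delta$. Under the centered Gaussian law with covariance $B^{-1}$, each $\langle a_k,\xi\rangle$ has variance at most $1/(2\varepsilon\ell)$. So (G1) and $\det B\le(\operatorname{tr}B/N)^N$ give
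$$p_Y(0)\ge\frac{(1-e^{-\varepsilon\delta^2\ell})^{\ell N}}{\sqrt{(2\pi)^N\det B}}\ge\big[2\pi(2\ell+\sigma^2)\big]^{-N/2}e^{-O(\varepsilon)N}.$$

Next let $v=1/(2(1+\varepsilon)\log\ell)$. By (G1), the law $N(0,vI)$ gives $Q$ mass at least $(1-\ell^{-1-\varepsilon})^{\ell N}\ge e^{-2\ell^{-\varepsilon}N}$. It gives mass at most $2e^{-\varepsilon^2N/8}$ to the complement of the shell $(1-\varepsilon)vN\le|r|^2\le(1+\varepsilon)vN$. So the part $Q'$ of $Q$ in the shell has mass at least $e^{-\varepsilon N}$. Dividing by the largest value of the density on the shell gives
$$\operatorname{vol}Q'\ge(2\pi ev)^{N/2}e^{-O(\varepsilon)N}.$$
On $Q'$ we have $|r|^2/\sigma^2\le\varepsilon N$, because $\sigma^2\ge1/\Lambda$. Therefore
$$\Pr(Y\in Q)\ge\left[\frac e{2(2\ell+\sigma^2)\log\ell}\right]^{N/2}e^{-O(\varepsilon)N},$$
which is the required lower bound.

**Upper bound for random binary codes.** Now $A$ is random too. The vectors $b_k=s_ka_k$ are independent copies of a uniform $b\in\{\pm N^{-1/2}\}^N$. Put $q=\ell^{\varepsilon-1}$ and define the deterministic set
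$$\mathcal D=\{r:\Pr_b(\langle b,r\rangle<-1)\le q\}.$$
Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. By the $\varepsilon$-net theorem [20], every half-space of probability above $q$ contains some $b_k$, except with probability at most
$$2\Big(\frac{2eK}{N+1}\Big)^{N+1}2^{-qK/2}\le e^{-\ell^\varepsilon N/4}.$$
Outside this exceptional event, the event in (C.1) implies $Y\in\mathcal D$.

We bound the volume of $\mathcal D$. If $|r|\ge2\sqrt N$, the Paley–Zygmund inequality gives $\Pr_b(\langle b,r\rangle<-1)\ge3/32>q$. So each $r\in\mathcal D$ has $|r|<2\sqrt N$, and at most $4\sqrt N$ of its entries exceed $N^{1/4}$ in absolute value. Let $r'$ be $r$ with those entries set to zero, and put $v'=1/(2(1-2\varepsilon)\log\ell)$. If $|r'|^2\ge v'N$, symmetry and the Berry–Esseen theorem would give
$$\Pr_b(\langle b,r\rangle<-1)\ge\tfrac12\Pr_b(\langle b,r'\rangle<-1)\ge\tfrac12\Pr\big(N(0,v')<-1\big)-o(1)>q .$$
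Hence $|r'|^2<v'N$. The positions and values of the large entries contribute only a factor $e^{o(N)}$ to the volume, so
$$\operatorname{vol}\mathcal D\le(2\pi ev')^{N/2}e^{o(N)}.$$

Except with probability at most $e^{-\varepsilon^2K/2}$, the words $s$ and $s^0$ differ in $n\ge(1-\varepsilon)K/2$ places. Given the two words, the coordinates of $Y$ are independent. Each is a sum of $n$ independent terms $\pm2N^{-1/2}$ and an $N(0,\sigma^2)$ variable. The maximum of its density is nonincreasing in $n$. By the central limit theorem at $n=\lceil(1-\varepsilon)K/2\rceil$, it is at most $[2\pi(2(1-\varepsilon)\ell+\sigma^2)]^{-1/2}+o(1)$. Multiplying the resulting bound on the joint density by $\operatorname{vol}\mathcal D$, we obtain
$$2^{-K}\,\mathbb E_A\langle g_0\rangle\le\left[\frac e{2(2\ell+\sigma^2)\log\ell}\right]^{N/2}e^{O(\varepsilon)N}+e^{-\ell^\varepsilon N/4}+e^{-\varepsilon^2\ell N/2}.$$
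Since $\sigma^2\le\Lambda/\alpha$, the first term is at least $e^{-O(\log\ell)N}$. It therefore dominates the other two, which proves the upper bound. ∎

## References

1. J. P. L. Hatchett and J. Inoue, *Counting solutions for the CDMA multiuser MAP demodulator*, arXiv:cond-mat/0701638 (2007).
2. F. Tanaka and S. F. Edwards, J. Phys. F **10**, 2769 (1980).
3. G. Parisi and M. Potters, arXiv:cond-mat/9503009 (1995).
4. R. Cherrier, D. S. Dean and A. Lefèvre, arXiv:cond-mat/0212246 (2002).
5. L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, J. Math. Phys. **60**, 043301 (2019).
6. B. McKenna and Q. Wu, arXiv:2611.08374 (2026).
7. M. Degli Esposti, C. Giardinà, S. Graffi and S. Isola, arXiv:cond-mat/0006476 (2000).
8. B. Hassibi, M. Hansen, A. G. Dimakis, H. A. J. Alshamary and W. Xu, arXiv:1310.7305 (2013).
9. Y. Sun, arXiv:0711.3869 (2007).
10. L. R. Welch, IEEE Trans. Inf. Theory **20**, 397 (1974).
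11. Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967).
12. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
13. R. G. Palmer and C. M. Pond, J. Phys. F **9**, 1451 (1979); M. Müller and M. Wyart, Annu. Rev. Condens. Matter Phys. **6**, 177 (2015).
14. D. J. Kleitman and K. J. Winston, Discrete Math. **41**, 167 (1982).
15. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
16. W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015).
17. H. Sari, F. Vanhaverbeke and M. Moeneclaey, IEEE Commun. Mag. **38** (1), 74 (2000).
18. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).
19. E. D. Gluskin, Math. USSR Sb. **64**, 85 (1989).
20. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).
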